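# ESTIMATION OF EXPLOSIVE INFINITE DIMENSIONAL VECTOR AUTOREGRESSIVE PROCESSES: A TOPOLOGICAL CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take an IVAR(1) process whose parameter matrix decays polynomially away from the diagonal, whose innovation covariance is known, and whose dimension is much larger than the sample size $n$. We ask when the parameter matrix can be estimated if explosive roots are allowed. Let $K$ be the set of permitted eigenvalues. If some path joins the unit circle to infinity without meeting $K$, then the minimax rate in operator norm is that of a stable process, however large the roots are. If $K$ strictly encloses the unit circle, then no estimator is consistent. When $K$ stays away from the circle, the effective sample size is of order $n\,g_K(1)$, where $g_K$ is the Green function of $K$.

*Key words and phrases.* High-dimensional data, IVAR, explosive roots, banding, data tapers, Green function, minimax rate, operator norm.

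*AMS 2020 Subject Classifications.* Primary 62M10, 62H12; Secondary 62C20, 31A15.

## 1 Introduction

The infinite dimensional vector autoregressive (IVAR) process describes a time series whose dimension $p$ grows faster than its length $n$. [Bhattacharjee and Bose, 2013] estimated the parameter matrix $A$ of an IVAR(1) process from banded sample autocovariance matrices. Their Theorem 4.3 assumes that the rows and columns of $A$ have polynomial tails of order $\alpha$, and that their absolute sums are below $1-\delta$. It gives the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$.

The matrices in their simulations, as printed, violate the second assumption. They are symmetric, and they have eigenvalues well above one. This raises a question: can such a matrix be estimated at all? The usual argument for banding fails, because each polynomially small coefficient that is dropped multiplies an exponentially large variable.

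Later results do not answer this. [Guo et al., 2016] treat exactly banded stable matrices. [Zheng and Cheng, 2021], building on [Simchowitz et al., 2018], allow spectral radius up to $1+c/n$ under exact linear restrictions. [Faradonbeh et al., 2018] and [Sarkar and Rakhlin, 2019] analyse least squares with explosive roots. They need $n>p$, and each explosive root must have geometric multiplicity one. Without the latter condition least squares is inconsistent even for fixed $p$; see [Nielsen, 2008] and [Phillips and Magdalinos, 2013]. We know of no earlier result for approximately banded explosive matrices with $p\gg n$.

We show that the answer depends on whether the spectrum separates the unit circle from infinity. A real spectrum never does. Hence all bounded symmetric matrices with polynomial tails, including the simulated ones, can be estimated at the rate $n^{-\alpha/(2\alpha+1)}+\sqrt{n^{-1}\log p}$. This is the optimal rate of [Cai et al., 2010] for covariance matrices of i.i.d. samples. Without symmetry, replacing $1-\delta$ by $1+\delta$ already makes consistent estimation impossible.

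Several of our tools are borrowed. Orthonormal data tapers go back to [Thomson, 1982]. Filters that are small on the spectrum were used by [Marsden and Hazan, 2025] to predict marginally stable systems. Our moment equation is a Gaussian score identity, as in [Hyvärinen, 2005], and we solve it on local windows, as [Hu and Negahban, 2017] did for precision matrices.

Sections 2 and 3 describe the model and the parameter classes. Section 4 gives the results and the estimator, Section 5 gives examples, and Section 6 contains the proofs.

## 2 Infinite dimensional vector autoregressive process

We observe $X_0,X_1,\dots,X_n\in\mathbb R^p$, where
$$X_t=AX_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\Sigma^{1/2}\xi_t. \tag{2.1}$$
The variables $\xi_{t,j}$ are independent, with mean $0$ and variance $1$. They satisfy $Ee^{\lambda\xi_{t,j}}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$, where $\sigma\ge1$ is fixed. The initial vector is independent of $\varepsilon_1,\dots,\varepsilon_n$, and $\max_jEX_{0,j}^2\le n$. No causality condition is imposed. The matrix $\Sigma$ is known; see Remark 4.2.

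We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $M'$ for the transpose. The unit circle is $\mathbb T$, and $\int$ denotes the average over $\mathbb T$. For a polynomial $P$ and a compact set $L$, put $\|P\|_L=\max_L|P|$.

## 3 Classes: spatial decay and spectrum

Fix $\alpha>0$, $\rho\ge1$, $\kappa>1$, $C\ge\rho+1$ and $0<\epsilon<1$.

**(i) Spatial lag criterion.** Following [Bickel and Levina, 2008] and [Bhattacharjee and Bose, 2013], let
$$\|M\|_{(1,1)}=\max_j\sum_i|m_{ij}|,\qquad T(M,t)=\max_j\sum_{i:|i-j|>t}|m_{ij}|,$$
$$\mathcal L_T=\{M:\ T(M,t)<Ct^{-\alpha}\text{ for all }t>0\}.$$
We assume throughout that $\Sigma^{-1}\in\mathcal L_T$ and that its eigenvalues lie in $(\epsilon,\epsilon^{-1})$.

**(ii) Spectral criterion.** Let $K\subset\mathbb C$ be compact and symmetric about the real axis, with
$$[-1/2,1/2]\subset K\subset\{|z|\le\rho\}.$$
The segment is included to rule out trivial classes. Among the real matrices with $A,A'\in\mathcal L_T$, define
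$$\mathcal D(K)=\{A=S\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)S^{-1}:\ \lambda_j\in K,\ \|S\|_2\|S^{-1}\|_2\le\kappa\},$$
$$\mathcal S(K)=\{A:\ \|P(A)\|_2\le\kappa\|P\|_K\text{ for all complex polynomials }P\}.$$
Clearly $\mathcal D(K)\subset\mathcal S(K)$. The larger class can contain matrices that are not diagonalizable. For instance, the inequality of [von Neumann, 1951] states that $\|P(A)\|_2\le\|P\|_{\mathbb T}$ whenever $\|A\|_2\le1$.

Let $\Omega_K$ be the unbounded component of $\mathbb C\setminus K$, and put
$$r(K)=\inf\{|z|:z\in\Omega_K\}.$$
Thus $r(K)<1$ exactly when a path avoiding $K$ joins $\mathbb T$ to infinity. Let $g_K$ be the Green function of $\Omega_K$ with pole at infinity, extended by zero outside $\Omega_K$. It is positive and harmonic in $\Omega_K$.

## 4 Main results

For a class $\mathcal A$ of parameter matrices, define the minimax risk
$$\mathcal R(\mathcal A)=\inf_{\hat A}\sup E\min\{1,\|\hat A-A\|_2\},$$
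where the supremum is over all the models above with $A\in\mathcal A$. Put $\varphi(0)=1$ and
$$\varphi(N)=\min\Big\{1,\ N^{-\frac{\alpha}{2\alpha+1}}+\sqrt{N^{-1}\log p}\Big\},\qquad N>0.$$
The letters $c,c'$ denote positive constants that may change from line to line and may depend on $\alpha,\rho,\kappa,C,\epsilon,\sigma$.

**Theorem 4.1.** *Let $n$ be sufficiently large and $p\ge n^3$. The following hold with constants that may also depend on $K$.*

*(i) If $r(K)<1$, then $c\,\varphi(n)\le\mathcal R(\mathcal D(K))\le\mathcal R(\mathcal S(K))\le c'\varphi(n)$.*

*(ii) If $r(K)=1$ and $\alpha<1/6$, then $\mathcal R(\mathcal S(K))\ge c\,n^{-6\alpha^2/(2\alpha+1)}$.*

*(iii) If $r(K)>1$, then $\mathcal R(\mathcal S(K))\ge\mathcal R(\mathcal D(K))\ge c$.*

*In particular, the rate $\varphi(n)$ is attainable over $\mathcal S(K)$ for every $\alpha>0$ and all $p\ge n^3$ if and only if $r(K)<1$.*

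The next theorem shows how the information disappears as $K$ closes around the circle.

**Theorem 4.2.** *Let $\delta>0$. There are constants $c,c'$, depending on $\delta$ but not on $K$, with the following property. If $\operatorname{dist}(K,\mathbb T)\ge\delta$, $n\ge n_0(K)$ and $p\ge n^3$, then*
$$c\,\varphi\big(n\,g_K(1)\big)\le\mathcal R(\mathcal D(K))\le\mathcal R(\mathcal S(K))\le c'\varphi\big(n\,g_K(1)\big).$$

For classes defined by norms, we obtain the following.

**Theorem 4.3.** *Let $n$ be sufficiently large and $p\ge n^3$.*

*(i) The class of symmetric $A\in\mathcal L_T$ with $\|A\|_2\le\rho$ has risk at most $c\,\varphi(n)$.*

*(ii) For every $\delta>0$, the class of nilpotent $A$ with $A,A'\in\mathcal L_T$ and $\max(\|A\|_{(1,1)},\|A'\|_{(1,1)})<1+\delta$ has risk at least $c(\delta)>0$.*

We now describe the estimator. For a polynomial $F$, let $D_zF$ be the polynomial $\lambda\mapsto(F(z)-F(\lambda))/(z-\lambda)$. Let $V$ be an $m$-dimensional space of real polynomials of degree at most $n-2$. Call it a *taper space with constant $b$* if every $F\in V$ with $\int|F|^2=1$ satisfies
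$$\|F\|_K\le e^{-m},\qquad \|D_zF\|_K\le b(1+|F(z)|)\ \ (z\in\mathbb T),\qquad \|F\|_{\mathbb T}^2\le bm. \tag{4.1}$$
Lemma 6.2 constructs such spaces from $K$ and $n$ alone.

Choose a basis $F_i(z)=\sum_jf_{ij}z^j$, $1\le i\le m$, of $V$ that is orthonormal on $\mathbb T$. Define
$$Y_{i,s}=\sum_jf_{ij}X_{j+s},\qquad Y_i=(Y_{i,0}',Y_{i,1}',Y_{i,2}')',\qquad \hat G=\frac1m\sum_{i=1}^mY_iY_i'.$$
The blocks of $\hat G$ are tapered sample autocovariance matrices of orders $0$, $1$ and $2$. Put $\nu=m^{-1}\sum_{i,j}f_{ij}f_{i,j+1}$, and define the $p\times3p$ matrices
$$H=(\nu I,\ I,\ \nu I),\qquad B=\big(-\Sigma^{-1}A,\ \ \Sigma^{-1}+A'\Sigma^{-1}A,\ \ -A'\Sigma^{-1}\big).$$
We shall see that $B\,E\hat G=H$. This identity replaces the Yule–Walker equation.

Split $\{1,\dots,p\}$ into consecutive blocks $U$ of length $k=\lceil m^{1/(2\alpha+1)}\rceil$, the last possibly shorter. Let the window $W$ be the union of $U$ and its neighbouring blocks. On an index set of size $3p$, the subscript $W$ selects these coordinates at all three lags. Set
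$$\hat B_{UW}=H_{UW}(\hat G_{WW})^{-1},$$
using a generalized inverse if necessary, and set the other entries of $\hat B$ to zero. If $\hat B^{(0)}$ is the first $p\times p$ block of $\hat B$, the estimator is
$$\hat A=-\Sigma\hat B^{(0)}. \tag{4.2}$$

**Remark 4.1.** All the upper bounds are attained by (4.2), and they hold for every $p$. All the lower bounds use only $N(0,I)$ innovations. We do not determine the exact rate when $r(K)=1$, and we do not claim that the condition $p\ge n^3$ is optimal.

**Remark 4.2.** The matrix $\hat B$ does not involve $\Sigma$, so $\Sigma^{-1}A$ is estimated at the same rate when $\Sigma$ is unknown. We use $\Sigma$ only to pass from $B$ to $A$. For $p=1$, the pairs $(A,\Sigma)$ and $(1/A,\Sigma/A^2)$ have the same $B$.

## 5 Examples

We report no simulations. The tapers cancel exponentially large numbers, so an implementation would need a working precision proportional to $n$.

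**Example 5.1. Symmetric Toeplitz matrices.** [Bhattacharjee and Bose, 2013] take $\Sigma=I$ and
$$a_{ij}=(-0.5)^{|i-j|}\qquad\text{or}\qquad a_{ij}=(-1)^{|i-j|}(|i-j|+1)^{-\beta},\quad\beta>1.$$
As $p\to\infty$, the largest eigenvalues tend to $3$ and $2\zeta(\beta)-1$ respectively, so both processes are explosive. Theorem 4.3(i) covers them for suitable $\rho$ and $C$. Any $\alpha$ works in the first case, and $\alpha=\beta-1$ works in the second.

**Example 5.2. A ring with a gap.** For $0\le\eta\le\pi/2$, let
$$K_\eta=[-1/2,1/2]\cup\{2e^{i\phi}:\eta\le|\phi|\le\pi\}.$$
For $\eta=0$, no estimator is consistent. For $\eta>0$, the effective sample size is of order $n\eta^2$, as we now check.

Let $g$ be the Green function of the arc alone. The arc has capacity $2\cos(\eta/2)$, so $g(0)=-\log\cos(\eta/2)$. By Harnack's inequality, $M=\max_{\mathbb T}g\asymp\eta^2$. The maximum principle gives $0\le g-g_{K_\eta}\le M\omega$, where $\omega$ is the harmonic measure of the segment in the complement of $K_{\pi/2}$. Since $\max_{\mathbb T}\omega<1$, we get $\max_{\mathbb T}g_{K_\eta}\asymp\eta^2$. Harnack's inequality then gives $g_{K_\eta}(1)\asymp\eta^2$.

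## 6 Proofs

We start with Bernstein's lemma from potential theory.

**Lemma 6.1.** [Ransford, 1995, Theorems 5.5.2 and 5.5.7] *Let $L\subset\mathbb C$ be compact with positive capacity.*

*(i) If $\deg P\le d$, then $|P(z)|\le e^{d\,g_L(z)}\|P\|_L$ for all $z$.*

*(ii) The Fekete polynomials $P_d$ of $L$, of degree $d$, satisfy $d^{-1}\log(|P_d|/\|P_d\|_L)\to g_L$ locally uniformly in $\Omega_L$.*

Outside $\Omega_L$, part (i) is the maximum principle.

Suppose $\operatorname{dist}(K,\mathbb T)\ge\delta$. On the annulus $||z|-1|<\delta$, the function $g_K$ is either identically zero or positive and harmonic. Harnack's inequality therefore gives
$$c\,g_K(1)\le g_K(z)\le c'g_K(1)\qquad\text{for }||z|-1|\le\delta/2, \tag{6.1}$$
with constants depending only on $\delta$.

**Lemma 6.2.** *For $n\ge n_0(K)$, a taper space exists in each of the following cases.*

*(i) If $r(K)<1$, one can take $m\ge cn$, with $b$ and $c$ depending on $K$.*

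*(ii) If $\operatorname{dist}(K,\mathbb T)\ge\delta$ and $g_K(1)>0$, one can take $m\ge cn\,g_K(1)$, with $b$ and $c$ depending only on $\rho$ and $\delta$.*

*Proof.* In case (i), choose a closed arc $J\subset\mathbb T\cap\Omega_K$ and a path in $\Omega_K$ from $J$ to infinity. For small $\eta\le1$, the closed $\eta$-neighbourhood $L$ of $K$ misses both, so $J\subset\Omega_L$. In case (ii), take $J=\mathbb T$ and $L=K$.

Put $\gamma=\min_Jg_L$. Then $0<\gamma\le\max_{\mathbb T}g_{[-1/2,1/2]}<2$. With $d=\lfloor n/4\rfloor$, let
$$Q(z)=P_d(z)\overline{P_d(\bar z)}/\|P_d\|_L^2.$$
This is a real polynomial of degree at most $n/2$. Since $L$ is symmetric, Lemma 6.1(ii) gives, for large $n$,
$$\|Q\|_L\le1,\qquad \min_J|Q|\ge e^{\gamma n/4}.$$

Let $\beta=\max_{|z|\le\rho+1}g_J(z)$, which equals $\log(\rho+1)$ in case (ii). Define
$$m=\Big\lfloor\frac{\gamma n}{8(\beta+2)}\Big\rfloor\le\frac n8,\qquad V=\{Qh:\ h\text{ real},\ \deg h<m\}.$$
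The dimension is as claimed, by (6.1) in case (ii).

Let $F=Qh$ with $\int|F|^2=1$. Then $1\le\|F\|_{\mathbb T}\le\sqrt n$. Lemma 6.1(i), applied to $J$, gives for large $n$
$$\|F\|_L\le\|h\|_L\le e^{\beta m}\|h\|_J\le e^{\beta m-\gamma n/4}\|F\|_{\mathbb T}\le e^{-2m}\sqrt n\le e^{-m}.$$
This proves the first condition in (4.1).

For the second condition, let $z\in\mathbb T$ and $\lambda\in K$. In case (ii) we have $|z-\lambda|\ge\delta$, and the condition is immediate. In case (i) it is immediate if $|z-\lambda|\ge\eta/2$. Otherwise, the circle with centre $\lambda$ and radius $\eta$ lies in $L$ and has distance at least $\eta/2$ from $z$. The maximum principle then gives $|D_zF(\lambda)|\le2(1+|F(z)|)/\eta$.

In case (i), the third condition follows from $m\ge cn$. In case (ii), Lemma 6.1(i) and (6.1) give $|F|\le e^{cm}\|F\|_{\mathbb T}$ on $||z|-1|\le\delta/2$. By Hadamard's three circles theorem, $|F|\le c\|F\|_{\mathbb T}$ within distance $1/m$ of $\mathbb T$. By Cauchy's estimate, $|dF/dz|\le cm\|F\|_{\mathbb T}$ on $\mathbb T$. Hence $|F|\ge\|F\|_{\mathbb T}/2$ on an arc of length $c'/m$. Since $\int|F|^2=1$, this gives $\|F\|_{\mathbb T}^2\le bm$. $\square$

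In the next two lemmas, constants may depend on $b$ but not otherwise on $K$.

**Lemma 6.3.** *Let $A\in\mathcal S(K)$, let $V$ be a taper space, and put $G=E\hat G$. Suppose that $m$ exceeds a suitable constant, that $np\le e^{m/2}$, and that $k+\log(pm)\le m$. Then*

*(i) $BG=H$;*

*(ii) $c\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le c'$;*

*(iii) with probability at least $1-c/m$,*
$$\max_W\|\hat G_{WW}-G_{WW}\|_2\le c'\sqrt{(k+\log(pm))/m}.$$

*Proof.* For $1\le t<n$, let
$$\eta_t=B(X_{t-1}',X_t',X_{t+1}')'=\Sigma^{-1}\varepsilon_t-A'\Sigma^{-1}\varepsilon_{t+1}.$$
The matrix $E\,\Sigma^{-1}\varepsilon_tX_l'$ equals $(A')^{l-t}$ for $l\ge t$ and is zero for $l<t$. Hence $E\eta_tX_l'$ equals $I$ if $l=t$ and is zero otherwise. Since $BY_i=\sum_jf_{ij}\eta_{j+1}$, part (i) follows.

For $F=\sum_jf_jz^j$, iteration of (2.1) gives
$$\sum_jf_jX_{j+s}=F(A)X_s+\sum_{l\ge1}\psi_l\varepsilon_{s+l},\qquad \psi_l=\sum_{j\ge l}f_jA^{j-l}.$$
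Let $\tilde Y_F\in\mathbb R^{3p}$ consist of the last sum for $s=0,1,2$. Write $\tilde Y_i=\tilde Y_{F_i}$ and $\tilde G=m^{-1}\sum_iE\tilde Y_i\tilde Y_i'$.

We have $\|F_i(A)\|_2\le\kappa e^{-m}$ and $\|A\|_2\le\kappa\rho$. So $\Delta=\max_i|Y_i-\tilde Y_i|$ satisfies
$$E\Delta^2\le cnp\,e^{-2m}\le ce^{-3m/2}. \tag{6.2}$$

The transfer function of the last sum is $\Psi(z)=\sum_l\psi_lz^{l-1}=(D_zF)(A)$, and
$$(zI-A')\Psi(z)'=F(z)I-F(A)'. \tag{6.3}$$
Take a real unit vector $u=(u_0',u_1',u_2')'$ and put $u(z)=u_0+u_1z+u_2z^2$. By Parseval's identity,
$$E(u'\tilde Y_F)^2=\int|\Sigma^{1/2}\Psi(z)'u(z)|^2.$$
Let $F\in V$ with $\int|F|^2=1$. We bound the integral below by (6.3), and above by the second condition in (4.1). This gives
$$c\int|F(z)|^2|u(z)|^2-c'e^{-2m}\le E(u'\tilde Y_F)^2\le c'. \tag{6.4}$$

The function $w=m^{-1}\sum_i|F_i|^2$ is a probability density on $\mathbb T$. For a real unit vector $(a_i)$, the third condition in (4.1) gives $|\sum_ia_iF_i(z)|^2\le bm$. Treating real and imaginary parts separately, we get $w\le2b$.

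The densities bounded by $2b$ form a weak-star compact set. For each of them, $\int w|h|^2>0$ for every nonzero polynomial $h$ of degree at most two. By compactness, $\int w|h|^2\ge c\int|h|^2$, with $c$ depending only on $b$. Apply this to each coordinate of $u(z)$, and average (6.4) over $F_1,\dots,F_m$. We obtain $c\le u'\tilde Gu\le c'$. By (6.2), $\|G-\tilde G\|_2\le ce^{-m/2}$, and (ii) follows.

For (iii), write $(u'\tilde Y_i)_{i\le m}=M\xi$, where $\xi$ collects all the $\xi_{t,j}$. The map $F\mapsto\tilde Y_F$ is linear and the $F_i$ are orthonormal. So (6.4) gives $\|M\|_2^2\le c'$, and $M'M$ has squared Frobenius norm at most $cm$. The Hanson–Wright inequality [Rudelson and Vershynin, 2013] yields
$$P\Big(\Big|\frac1m\sum_i(u'\tilde Y_i)^2-u'\tilde Gu\Big|>x\Big)\le2e^{-cm\min(x,x^2)}.$$
There are at most $p$ windows, and the unit sphere for each has a $1/4$-net of at most $9^{9k}$ points. A union bound proves (iii) with $\tilde Y_i$ and $\tilde G$ in place of $Y_i$ and $G$. By (6.2), $\Delta\le e^{-m/2}$ outside an event of probability $ce^{-m/2}$. Returning to $Y_i$ and $G$ then adds at most $ce^{-m/2}$. $\square$

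**Lemma 6.4.** *If $V$ is a taper space with $m\ge4\log n$, then the estimator (4.2) has risk at most $c\,\varphi(m)$ over $\mathcal S(K)$.*

*Proof.* The loss is at most one, so we may assume that $\varphi(m)$ is below a small constant. Then Lemma 6.3 applies, and its bound (iii) is at most $c\,\varphi(m)$.

Every $M\in\mathcal L_T$ has $\|M\|_{(1,1)}\le\|M\|_2+C$. Also, by Lemma 6.1 of [Bhattacharjee and Bose, 2013],
$$T(MN,2t)\le\|M\|_{(1,1)}T(N,t)+\|N\|_{(1,1)}T(M,t).$$
Hence the three blocks of $B$ and their transposes have $T(\cdot,t)\le ct^{-\alpha}$.

Let $B^\circ$ agree with $B$ on the sets $U\times W$ and vanish elsewhere. The inequality $\|M\|_2^2\le\|M\|_{(1,1)}\|M'\|_{(1,1)}$ gives $\|B-B^\circ\|_2\le ck^{-\alpha}$.

On the event in Lemma 6.3(iii), every $\hat G_{WW}$ has a bounded inverse. From $BG=H$ we get
$$\hat B_{UW}-B_{UW}=\big[B_{UW}(G_{WW}-\hat G_{WW})+B_{UW^c}G_{W^cW}\big](\hat G_{WW})^{-1}.$$
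This has norm at most $c\,\varphi(m)$. Each coordinate lies in at most three windows, so $\|\hat B-B^\circ\|_2\le\sqrt3\,c\,\varphi(m)$. Finally, $\|\hat A-A\|_2\le\|\Sigma\|_2\|\hat B-B\|_2$, and the exceptional event contributes at most $c/m$ to the risk. $\square$

The next lemma shows how weak links to distant explosive coordinates can hide most of the sample.

**Lemma 6.5.** *Let $n$ be sufficiently large and $p\ge n^3$. Then $\mathcal R(\mathcal D(K))\ge c\,\varphi(n)$. Suppose further that, for some $r>1$ and $\Lambda\ge0$,*
$$\max_{|z|=r}|P(z)|\le e^{\Lambda}\|P\|_K\qquad\text{whenever }\deg P<n. \tag{6.5}$$
*Then $\mathcal R(\mathcal D(K))\ge c(r)\,\varphi(\Lambda+\log n)$. The constants do not depend on $K$ or $\Lambda$.*

*Proof.* Take $X_0=0$ and $N(0,I)$ innovations.

*Step 1: construction.* Choose $\lambda_1,\dots,\lambda_n\in K$ to maximize $\prod_{i<j}|\lambda_i-\lambda_j|$. The Lagrange basis polynomials for these points are bounded by one on $K$. Hence
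$$\|P\|_K^2\le n\sum_j|P(\lambda_j)|^2\qquad(\deg P<n). \tag{6.6}$$
Let $R$ be block diagonal with the $n$ blocks
$$\begin{pmatrix}\operatorname{Re}\lambda_j&-\operatorname{Im}\lambda_j\\ \operatorname{Im}\lambda_j&\operatorname{Re}\lambda_j\end{pmatrix},$$
and let $\mathbf e=(1,0,\dots,1,0)'$. Then $R$ is normal with spectrum in $K$, and $|P(R)'\mathbf e|^2=\sum_j|P(\lambda_j)|^2$ for real $P$. Choose $a\in[1/4,1/2]$ at distance at least $1/(16n)$ from every $\lambda_j$.

Fix an integer $1\le k\le n$ and put $\tau=n^{-2\alpha-6}$. A *cell* consists of consecutive coordinates $y,w\in\mathbb R^k$ and $x^{(1)},\dots,x^{(n+1)}\in\mathbb R^{2n}$, which evolve by
$$w_t=\text{noise},\qquad x^{(l)}_t=Rx^{(l)}_{t-1}+\text{noise},\qquad y_t=ay_{t-1}+\Theta w_{t-1}+\tau\,\Xi Z_{t-1}+\text{noise}.$$
Here $Z_t=(\mathbf e'x_t^{(l)})_{l\le n+1}$, and $\Xi$ is a $k\times(n+1)$ matrix. A cell has at most $3n^2$ coordinates.

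Let $A$ consist of $\ell=\lfloor\min\{p/(3n^2),e^n\}\rfloor$ cells along the diagonal, with zeros elsewhere. For large $n$, we have $\log\ell\ge\frac14\min(\log p,n)$. Give the entries of all the matrices $\Xi$ independent $N(0,1)$ priors.

By the Varshamov–Gilbert bound, there are at least $e^{k/8}$ vectors $v\in\{\pm1\}^k$ with mutual Hamming distances at least $k/4$. A hypothesis selects one cell and one such $v$. It sets $\Theta=\theta\mathbf 1v'/k$ in that cell and $\Theta=0$ in the others. Here $\theta\le c_0k^{-\alpha}$, and $c_0$ is a small constant. Matrices from different hypotheses are at operator distance at least $\theta$, whatever their $\Xi$ may be.

*Step 2: membership in $\mathcal D(K)$.* With prior probability $1-o(1)$, all entries of all the $\Xi$ have modulus at most $n$. On this event, the entries of a cell that carry the factor $\tau$ have total absolute sum at most $2\tau n^4=2n^{-2\alpha-2}$. Thus $T(A,t)$ and $T(A',t)$ are at most
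$$\big(\rho+2^\alpha c_0+2\cdot3^\alpha n^{-2}\big)t^{-\alpha}<Ct^{-\alpha}.$$
Let $R_0=\mathrm{diag}(0,R,\dots,R)$, which is normal. A cell has the form
$$\begin{pmatrix}aI&M\\0&R_0\end{pmatrix}=S\begin{pmatrix}aI&0\\0&R_0\end{pmatrix}S^{-1},\qquad S=\begin{pmatrix}I&M(R_0-aI)^{-1}\\0&I\end{pmatrix}.$$
The upper right block of $S$ has norm at most $4\theta+32/n$. So $\|S\|_2\|S^{-1}\|_2\le\kappa$ for small $c_0$ and large $n$, and $A\in\mathcal D(K)$.

*Step 3: information.* Condition on all the $w$ and $x$ coordinates, and integrate out $\Xi$. Within a cell, the vectors $(y_{t+1,i}-ay_{t,i})_{t=1}^{n-1}$, $i\le k$, are then independent Gaussian vectors. Their means are $((\Theta w_t)_i)_t$, and their covariance is $I+\tau^2\mathcal W$, where $\mathcal W=(Z_s'Z_t)_{1\le s,t<n}$.

The $w_t$ are standard Gaussian and independent of $\mathcal W$. So the Kullback–Leibler divergence of each hypothesis from the law with all $\Theta=0$ equals $\theta^2N_*/2$, where
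$$N_*=E\operatorname{tr}(I+\tau^2\mathcal W)^{-1}\le n.$$
Put $N=\max(1,N_*)$ and
$$\theta=c_0\min\Big\{k^{-\alpha},\sqrt{(k+\log\ell)/N}\Big\}.$$
There are at least $\ell e^{k/8}$ hypotheses. By Fano's inequality, every rule for selecting one errs with probability at least $3/4$. After discarding the prior mass $o(1)$ from Step 2, we get $\mathcal R(\mathcal D(K))\ge\theta/4$. The number $N$ does not depend on $k$. The choices $k=1$ and $k=\lceil N^{1/(2\alpha+1)}\rceil$ therefore give
$$\mathcal R(\mathcal D(K))\ge c\,\varphi(N)\ge c\,\varphi(n).$$

*Step 4: the bound on $N$.* The matrix $\mathcal W$ is Wishart of order $n-1$ with $n+1$ degrees of freedom. Its scale matrix is $\Gamma=\operatorname{Cov}((\mathbf e'x_t^{(1)})_{1\le t<n})$. The formula for the inverse Wishart mean gives $E\mathcal W^{-1}=\Gamma^{-1}$.

For a real vector $q$, put $P(z)=\sum_tq_tz^{t-1}$. Keep only the contribution of the first innovation to the variance, and use (6.6), (6.5) and Parseval's identity. This gives
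$$q'\Gamma q\ge|P(R)'\mathbf e|^2\ge n^{-1}e^{-2\Lambda}\sum_tq_t^2r^{2(t-1)}. \tag{6.7}$$
Consequently,
$$N_*\le\sum_{t\ge1}\min\big\{1,\ n\tau^{-2}e^{2\Lambda}r^{-2(t-1)}\big\}\le c(r)(\Lambda+\log n).$$
Together with Step 3, this proves the lemma. $\square$

### 6.1 Proof of Theorem 4.1

Part (i) follows from Lemmas 6.2(i), 6.4 and 6.5.

The closed disc of radius $r(K)$ lies outside $\Omega_K$. If $r(K)>1$, then (6.5) holds with $r=r(K)$ and $\Lambda=0$. Since $\varphi(\log n)=1$, part (iii) follows.

For (ii), we have $\|P\|_{\mathbb T}\le\|P\|_K$ for all $P$. By von Neumann's inequality, $\mathcal S(K)$ contains every $A$ with $A,A'\in\mathcal L_T$ and $\|A\|_2\le1$. We use a sparse mixture argument of the kind in [Ren et al., 2015]. Put
$$k=\lceil n^{6\alpha/(2\alpha+1)}\rceil,\qquad s=\lfloor nk^{-\alpha}\rfloor,\qquad\mu=\beta^2s/n,\qquad\theta=\mu/(1+\mu),$$
where $\beta$ is a small constant.

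Let $u_1,u_2$ be the normalized indicator vectors of the first two groups of $k$ coordinates. After these groups, place $s^2$ chains of $n+1$ coordinates each. For large $n$, this uses at most $n^3$ coordinates. In each chain, coordinate $i$ feeds coordinate $i+1$, with coefficient $1$ for $i<n$ and coefficient $1/2$ for $i=n$. Call the resulting matrix $A_0$.

For a set $S$ of $s$ chains, let $e_S$ and $e_S^+$ be the indicator vectors of their $n$-th and last coordinates. Define
$$A_{S,\pm}=A_0+\frac\beta n\,u_1e_S'\pm u_2\Big(\theta u_1-\frac{2\beta}ne_S^+\Big)'.$$
The entries linking the chains to the two groups lie within distance $n^3$ of the diagonal. Their absolute row and column sums are at most
$$2\beta\max\{s/(n\sqrt k),\ \sqrt k/n\}\le2\beta n^{-3\alpha}.$$
Also $\theta\le\beta^2k^{-\alpha}$. For small $\beta$, both tail conditions therefore hold, and all absolute row and column sums are at most one. Hence $A_{S,\pm}\in\mathcal S(K)$.

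These matrices are nilpotent. We use their stationary solutions with $N(0,I)$ innovations, for which $EX_{0,j}^2\le n$.

In chain $j$, write coordinate $n$ at time $t$ as $\sqrt nZ_{t,j}$. The last coordinate at time $t+1$ is then $\sqrt nZ_{t,j}/2+\zeta_{t,j}$. All the $Z_{t,j}$ and $\zeta_{t,j}$ are independent $N(0,1)$ variables, because they involve disjoint sets of innovations. For $w_t=u_1'X_t$ and $y_t=u_2'X_t$ we have
$$w_{t+1}=\frac\beta{\sqrt n}\sum_{j\in S}Z_{t,j}+\text{noise},$$
$$y_{t+2}=\pm\Big(\theta w_{t+1}-\frac\beta{\sqrt n}\sum_{j\in S}Z_{t,j}-\frac{2\beta}n\sum_{j\in S}\zeta_{t,j}\Big)+\text{noise}.$$
The covariance of these two variables is $\pm(\theta(1+\mu)-\mu)=0$. So the law of the pair depends neither on $S$ nor on the sign.

Reveal the entire chains and the pairs $(w_{t+1},y_{t+2})$ for $-2\le t\le n-1$. The rest of the sample is independent noise. Let $P_*$ be the law under which these $n+2$ pairs keep their distribution but are independent of the chains. Fix the sign, and let $L_S$ be the likelihood ratio with respect to $P_*$.

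After standardizing the pair, its covariance with $(Z_{t,j},\zeta_{t,j})$ is zero for $j\notin S$. For $j\in S$ it is a fixed $2\times2$ matrix $Q$ with $\operatorname{tr}QQ'\le3\beta^2/n$.

For centred Gaussian densities $\phi_i$ with covariances $I+\Delta_i$, where $\Delta_0=0$ and $\|\Delta_i\|_2<1$, direct integration gives
$$\int_{\mathbb R^d}\phi_1\phi_2/\phi_0=\det(I-\Delta_1\Delta_2)^{-1/2}.$$
Therefore
$$E_*L_{S_1}L_{S_2}=\det\big(I-|S_1\cap S_2|\,QQ'\big)^{-(n+2)}\le e^{12\beta^2|S_1\cap S_2|}.$$

Let $S_1,S_2$ be independent and uniform. By [Hoeffding, 1963, Theorem 4], the moment generating function of $|S_1\cap S_2|$ is at most that of a Binomial$(s,1/s)$ variable. The average of the last bound is thus at most $\exp(e^{12\beta^2}-1)\le5/4$ for small $\beta$.

So for either sign, the mixture over $S$ is within total variation distance $1/4$ of $P_*$. The two mixtures are then within $1/2$ of each other. Since $u_2'A_{S,\pm}u_1=\pm\theta$, the risk is at least $\theta/4\ge c\,n^{-6\alpha^2/(2\alpha+1)}$.

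This proves (ii). For $p=n^3$ this bound is of larger order than $\varphi(n)$, which gives the last assertion of the theorem. $\square$

### 6.2 Proof of Theorem 4.2

By Lemma 6.1(i) and (6.1), condition (6.5) holds with $r=1+\delta/2$ and $\Lambda=c'n\,g_K(1)$.

If $g_K(1)=0$, Lemma 6.5 bounds the risk below by a constant, and the upper bound is trivial.

If $g_K(1)>0$, then $\log n=o(n\,g_K(1))$. For $n\ge n_0(K)$, the lower bound follows from Lemma 6.5, and the upper bound follows from Lemmas 6.2(ii) and 6.4. $\square$

### 6.3 Proof of Theorem 4.3

For (i), the class is contained in $\mathcal D([-\rho,\rho])$, and $r([-\rho,\rho])=0$. So Theorem 4.1(i) applies.

For (ii), repeat the proof of Lemma 6.5 with $a=0$ and $r=1+\min(\delta,1)/2$. Let $R$ have entries $R_{i+1,i}=r$ and zeros elsewhere, and let $\mathbf e$ be the last coordinate vector of $\mathbb R^{2n}$. Then $|P(R)'\mathbf e|^2=\sum_tq_t^2r^{2(t-1)}$, so (6.7) holds with $\Lambda=0$.

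The matrix $A$ is now nilpotent. On the event in Step 2, its absolute row and column sums are at most $r+o(1)<1+\delta$. Its tails are at most $(3/2+2^\alpha c_0+o(1))t^{-\alpha}<Ct^{-\alpha}$. Steps 3 and 4 are unchanged, and they give a risk of at least $c(\delta)\varphi(\log n)=c(\delta)$. $\square$
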